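\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf
On stability of logit dynamics on series compositions of graphs with parallel routes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A short proof is given of a theorem of Cianfanelli and Como on heterogeneous routing games with one origin-destination pair and continuous non-decreasing delays. The theorem states that, on series compositions of multigraphs with parallel routes, the logit dynamics has a unique fixed point, which is globally asymptotically stable, and whose distance from the set of Wardrop equilibria vanishes with the noise. The key step is that the ratio $a/(a+b)$ is non-decreasing in $a$ and non-increasing in $b$. No Jacobian, no general contraction principle and no induction on the graph are needed, and the delays are never differentiated.
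\end{abstract}

\section{INTRODUCTION}

Routing games describe a large number of users who share a road network and slow one another down. Their standard solution concept is the Wardrop equilibrium, in which everybody travels on a cheapest route \cite{wardrop}. If all users evaluate the roads in the same way, the equilibria minimize a convex potential \cite{beckmann}, and adding an entropy term to this potential gives a Lyapunov function for the logit dynamics \cite{sandholm}.

Users may, however, value time differently \cite{cole}, or know different parts of the network \cite{acemoglu}. Once each population has its own delay functions, a potential is in general unavailable. Equilibria still exist \cite{schmeidler}, but whether their aggregate flows must be unique depends on the topology \cite{konishi}, \cite{milchtaich}.

Cianfanelli and Como \cite[Theorem 1]{cc19} showed that the logit dynamics remains globally stable on graphs with parallel routes and on their series compositions. Their proof has four stages. They establish an $l_1$-contraction lemma for systems whose Jacobian is Metzler and diagonally dominant by columns. They apply it to the aggregate flows on parallel routes. They then trap each population flow between the solutions of two auxiliary equations. Lastly, they show that their conclusions are preserved by series composition, and iterate. Their model asks only for continuous non-decreasing delays, although the use of the Jacobian presupposes differentiability. In \cite[Theorem 3 and Corollary 1]{cc23} the same authors obtain the result as a special case of a theorem on monotone separable games, again through contraction theory and for continuously differentiable rewards. That wider class of games is not considered here.

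In this note the theorem of \cite{cc19} is derived from one observation. Compare two states, and group together the parallel roads that carry more traffic in the first than in the second. In the first state no road in the group is cheaper, and no road outside it is dearer, whichever population is asked. So no population is more likely to choose the group, and its excess traffic drains at rate at least one. This replaces the first two stages above, and it applies to all the components of a series composition at once. A single integral estimate then gives both stability and attractivity of the population flows. Continuity and monotonicity of the delays are all that is used.

Several ingredients are borrowed. Passing to aggregate flows, measuring them in the $l_1$-norm, and factorizing the logit choice along a series composition are ideas of \cite{cc19}. Singling out the more congested roads is familiar from uniqueness proofs for static equilibria (cf.\ \cite{konishi}, \cite{milchtaich}) and from the theory of gross substitutes. Related sign inequalities and $l_1$ estimates for flow networks are obtained in \cite{como13} and \cite{como15} from conditions on partial derivatives, and the general link between monotonicity, mass conservation and $l_1$-nonexpansiveness is found in \cite{crandall}. The arguments for existence of a fixed point and for the vanishing noise limit are the standard ones \cite{mckelvey}, \cite[Theorem 1]{cct22}. Our contribution is the direct, derivative-free route to global stability.

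Section II sets up the game, and Section III states and proves the theorem, with three short verifications left to the appendices. Section IV shows by an example that the fixed point need not have a limit as the noise vanishes. Section V concludes.

\subsection{Notation}
We write $\mathbb{R}_+$ for the non-negative reals and $a^+=\max\{a,0\}$. For a finite set $\mathcal{X}$, $\mathbb{R}_+^{\mathcal{X}}$ is the set of non-negative vectors indexed by $\mathcal{X}$. The only norm used is $\|x\|=\sum_i|x_i|$, and $\operatorname{dist}$ is the corresponding distance from a point to a set. All graphs are finite directed multigraphs.

\section{MODEL DESCRIPTION}

Fix a multigraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with an origin and a destination. A \emph{route} is a directed path from the former to the latter, and the set $\mathcal{R}$ of routes is assumed non-empty. Each population $p$ in a finite set $\mathcal{P}$ ships a throughput $\tau^p\ge 0$ along these routes. It evaluates edge $e$ through a \emph{delay function} $d_e^p:\mathbb{R}_+\to\mathbb{R}_+$, which is continuous and non-decreasing.

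A \emph{state} is a vector $z\in\mathbb{R}_+^{\mathcal{P}\times\mathcal{R}}$, where $z_r^p$ is the flow of population $p$ on route $r$. It is \emph{admissible} if $\sum_r z_r^p=\tau^p$ for all $p$. The admissible states form a non-empty compact convex set $\mathcal{Z}$. Edge flows and route costs are given by
\begin{equation*}
f_e^p=\sum_{r\ni e}z_r^p,\quad
f_e=\sum_{p\in\mathcal{P}}f_e^p,\quad
c_r^p(z)=\sum_{e\in r}d_e^p(f_e).
\end{equation*}

\begin{definition}[Heterogeneous routing game]
The multigraph, the populations with their throughputs, and the family $d$ of delay functions make up the heterogeneous routing game $(\mathcal{G},\mathcal{P},d)$.
\end{definition}

\medskip

\begin{definition}[Wardrop equilibrium]
A state $z\in\mathcal{Z}$ is a Wardrop equilibrium if $z_r^p=0$ whenever $c_r^p(z)>c_q^p(z)$ for some route $q$. The set of such states is denoted by $\mathcal{W}$.
\end{definition}

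\section{LOGIT DYNAMICS AND ITS STABILITY}

Given an inverse noise level $\eta\ge 0$, the logit dynamics is
\begin{equation}
\label{logit}
\dot z_r^p=\tau^p\,\frac{\exp(-\eta\, c_r^p(z))}{\sum_{q\in\mathcal{R}}\exp(-\eta\, c_q^p(z))}-z_r^p ,
\end{equation}
for $p\in\mathcal{P}$ and $r\in\mathcal{R}$. A \emph{solution} is a continuously differentiable curve of states that satisfies \eqref{logit} for $t\ge0$. Exactly one solution starts from each state, even if the delays are not Lipschitz (Appendix C). The arguments below apply to every solution and do not use this uniqueness.

\begin{definition}[Simple multigraph]
A multigraph with an origin and a destination is \emph{simple} if no two of its routes share an edge.
\end{definition}

\medskip

\begin{definition}[Series composition]
The series composition of disjoint multigraphs $\mathcal{G}_1,\dots,\mathcal{G}_K$ is obtained by identifying the destination of $\mathcal{G}_k$ with the origin of $\mathcal{G}_{k+1}$ for each $k<K$. It has the origin of $\mathcal{G}_1$ and the destination of $\mathcal{G}_K$.
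\end{definition}

\medskip

The following is \cite[Theorem 1]{cc19}. The case $K=1$ is that of a simple multigraph.

\begin{theorem}[Stability on series of simple graphs]
\label{main}
Consider a game $(\mathcal{G},\mathcal{P},d)$ with continuous non-decreasing delays, where $\mathcal{G}$ is a series composition of $K\ge1$ simple multigraphs. Then:
\begin{enumerate}
\item for every $\eta\ge0$, the dynamics \eqref{logit} has a unique fixed point $\tilde z(\eta)$, which is admissible, is Lyapunov stable, and attracts every solution;
\item $\operatorname{dist}(\tilde z(\eta),\mathcal{W})\to0$ as $\eta\to+\infty$.
\end{enumerate}
\end{theorem}

\medskip

\begin{remark}
The initial state need not be admissible. The edge flows $f_e^p$ are linear in $z$, so both conclusions carry over to them. In \cite{cc19} the second conclusion is written in terms of the limit of the fixed point. It has to be understood as convergence to the set $\mathcal{W}$, as above, because that limit may fail to exist (Example~\ref{ex}).
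\end{remark}

\medskip

The plan is to rewrite \eqref{logit} in terms of the traffic on the parallel roads, to compare the choices made in two states (Lemma~\ref{compare}), and to deduce that this traffic forgets its initial condition (Proposition~\ref{contract}). The hypotheses of Theorem~\ref{main} are in force throughout.

Call the routes of $\mathcal{G}_k$ its \emph{branches}. Let $\mathcal{B}_k$ be the set of these, and $\mathcal{B}=\bigcup_k\mathcal{B}_k$. A route of $\mathcal{G}$ is a free choice $r=(r_1,\dots,r_K)$ of one branch $r_k\in\mathcal{B}_k$ for each $k$. The \emph{load} of a branch $i\in\mathcal{B}_k$ is
\begin{equation*}
x_i=\sum_{p\in\mathcal{P}}\ \sum_{r:\,r_k=i}z_r^p .
\end{equation*}
We write $x=Mz$. Since each route has $K$ branches, $\|Mv\|\le K\|v\|$ for every vector $v$. For $i\in\mathcal{B}_k$, define the weights and the choice probabilities
\begin{equation*}
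\begin{gathered}
w_i^p(x_i)=\exp\Big(-\eta\sum_{e\in i}d_e^p(x_i)\Big),\\
\pi_i^p(x)=\frac{w_i^p(x_i)}{\sum_{j\in\mathcal{B}_k}w_j^p(x_j)}.
\end{gathered}
\end{equation*}
Each weight is positive, continuous and non-increasing. Branches share no edges, so $f_e=x_i$ on every edge $e$ of branch $i$. Hence $\exp(-\eta\,c_r^p(z))$ is the product of the weights of the branches of $r$, and \eqref{logit} becomes
\begin{equation}
\label{product}
\dot z=F(x)-z,\qquad F_r^p(x)=\tau^p\prod_{k=1}^K\pi_{r_k}^p(x),
\end{equation}
where $F:\mathbb{R}_+^{\mathcal{B}}\to\mathcal{Z}$ is continuous. The $\pi_j^p$ add up to one on each $\mathcal{B}_k$. Therefore, summing \eqref{product} over the populations and over the routes through $i$ gives
\begin{equation}
\label{loads}
\dot x_i=\sum_{p\in\mathcal{P}}\tau^p\pi_i^p(x)-x_i .
\end{equation}

\begin{lemma}[Comparison of choices]
\label{compare}
Let $x,y\in\mathbb{R}_+^{\mathcal{B}}$ and $\mathcal{S}=\{i\in\mathcal{B}:x_i>y_i\}$. Then, for every population $p$,
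\begin{equation*}
\sum_{i\in\mathcal{S}}\pi_i^p(x)\le\sum_{i\in\mathcal{S}}\pi_i^p(y).
\end{equation*}
\end{lemma}

\medskip

This is the monotonicity of $a/(a+b)$, as Appendix A spells out. Heterogeneity causes no trouble because the set $\mathcal{S}$ is the same for all populations.

\begin{proposition}[Contraction of loads]
\label{contract}
The loads $x(t)$ and $y(t)$ of any two solutions of \eqref{logit} satisfy
\begin{equation*}
\|x(t)-y(t)\|\le e^{-t}\,\|x(0)-y(0)\|\qquad\forall t\ge0.
\end{equation*}
\end{proposition}

\medskip

To see this, one sums \eqref{loads} over $\mathcal{S}$, which is done in Appendix B. The theorem now follows.

\begin{proof}[of Theorem \ref{main}]
1) The continuous map $z\mapsto F(Mz)$ sends $\mathcal{Z}$ into itself, so by Brouwer's theorem it has a fixed point $\tilde z\in\mathcal{Z}$. For $\rho\ge0$, let
\begin{equation*}
\omega(\rho)=\max\big\{\|F(y)-\tilde z\|:\ y\in\mathbb{R}_+^{\mathcal{B}},\ \|y-M\tilde z\|\le\rho\big\}.
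\end{equation*}
This function is non-decreasing, and $\omega(\rho)\to0$ as $\rho\to0$ by continuity of $F$. By \eqref{product}, every solution satisfies
\begin{equation}
\label{average}
z(t)=e^{-t}z(0)+\int_0^te^{-s}F(x(t-s))\,ds .
\end{equation}
Set $\delta=\|z(0)-\tilde z\|$. Subtract $\tilde z$ from \eqref{average}, and apply Proposition~\ref{contract} to $z(t)$ and the constant solution $\tilde z$. This gives
\begin{equation*}
\|z(t)-\tilde z\|\le e^{-t}\delta+\int_0^te^{-s}\,\omega\big(K\delta e^{s-t}\big)\,ds .
\end{equation*}
The right-hand side never exceeds $\delta+\omega(K\delta)$, so $\tilde z$ is stable. It tends to $0$ as $t\to+\infty$ by dominated convergence, so $\tilde z$ attracts every solution. In particular, there is no other fixed point.

2) Suppose that $\eta_n\to+\infty$ and that $z_n=\tilde z(\eta_n)$ converges to some $z^*\in\mathcal{Z}$. If $c_r^p(z^*)>c_q^p(z^*)$, then keeping only the term $q$ in the denominator of \eqref{logit} yields
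\begin{equation*}
(z_n)_r^p\le\tau^p\exp\big(-\eta_n\,[c_r^p(z_n)-c_q^p(z_n)]\big)\to0,
\end{equation*}
since the square bracket has a positive limit. Thus $z^*\in\mathcal{W}$. As $\mathcal{Z}$ is compact, the claim follows.
\end{proof}

\section{AN EXAMPLE}

The example below shows that the second part of Theorem~\ref{main} cannot be improved to convergence to a single equilibrium, even on two parallel edges with continuously differentiable delays. It plays no role in the proof.

\begin{example}
\label{ex}
Take two parallel edges and two populations, with $\tau^1=\tau^2=1$ and $d_2^1=d_2^2=0$. Writing $u=(f_1-1/2)^+$, let
\begin{equation*}
d_1^1(f_1)=u^2,\qquad d_1^2(f_1)=u^2\,(2+\sin\ln u),
\end{equation*}
both being $0$ when $u=0$. For $u>0$ the derivative of $d_1^2$ is $u\,(4+2\sin\ln u+\cos\ln u)$, which lies between $u$ and $7u$. So all delays are non-decreasing and continuously differentiable.

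Given $u\in(0,1/2)$, put $\kappa=2+\sin\ln u$, and let $\alpha>1$ be the unique root of
\begin{equation}
\label{root}
\frac{1}{1+\alpha}+\frac{1}{1+\alpha^{\kappa}}=\frac12+u .
\end{equation}
Substitution in \eqref{logit} shows that the fixed point for $\eta=u^{-2}\ln\alpha$ has $f_1^1=1/(1+\alpha)$ and $f_1^2=1/(1+\alpha^\kappa)$.

Let $u\to0$ along a sequence on which $\kappa=1$. Then $\alpha\to3$, $\eta\to+\infty$ and $f_1^1\to1/4$. Now let $u\to0$ along a sequence on which $\kappa=2$. The left-hand side of \eqref{root} is then decreasing in $\alpha$, with value $1$ at $\alpha=1$ and $7/20$ at $\alpha=3$, so $\alpha$ tends to a point of $(1,3)$. Again $\eta\to+\infty$, but the limit of $f_1^1$ exceeds $1/4$. Hence $\tilde z(\eta)$ does not converge.

At both limit points $f_1=1/2$, and both edges are optimal for both populations. An even split would give $f_1=1$. So the uniform selection among optimal routes announced in \cite[Remark 1]{cc19}, which is not part of the theorem, does not hold in general.
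\end{example}

\section{CONCLUSIONS AND FUTURE WORKS}

For continuous non-decreasing delays on series compositions of simple graphs, global stability of the logit dynamics has been reduced to the monotonicity of a ratio and to the variation of constants formula.

The topology is used only to ensure that routes are free choices of branches, and that the cost of a branch depends on its own load alone. Both facts are special to this class of graphs. It would be interesting to know whether another choice of the set $\mathcal{S}$ can handle all the nearly parallel networks of \cite{milchtaich}, a case raised in \cite{cc19} and not treated here.

\section*{Appendix A}
\section*{Proof of Lemma \ref{compare}}

Fix $p$ and $k$. Let $a$ and $b$ be the sums of $w_i^p(x_i)$ over $\mathcal{B}_k\cap\mathcal{S}$ and over $\mathcal{B}_k\setminus\mathcal{S}$, and let $a'$ and $b'$ be the same sums at $y$. The weights are non-increasing, so $0\le a\le a'$ and $0\le b'\le b$. Hence $ab'\le a'b$, that is,
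\begin{equation*}
\sum_{i\in\mathcal{B}_k\cap\mathcal{S}}\pi_i^p(x)=\frac{a}{a+b}\le\frac{a'}{a'+b'}=\sum_{i\in\mathcal{B}_k\cap\mathcal{S}}\pi_i^p(y).
\end{equation*}
Summing over $k$ proves the lemma.

\section*{Appendix B}
\section*{Proof of Proposition \ref{contract}}

The excess load $V(t)=\sum_{i\in\mathcal{B}}(x_i(t)-y_i(t))^+$ is locally Lipschitz. Let $t>0$ be a time at which it is differentiable, and fix $\mathcal{S}=\{i:x_i(t)>y_i(t)\}$. The function $\sum_{i\in\mathcal{S}}(x_i-y_i)$ never exceeds $V$ and equals it at $t$, so the two have the same derivative there. By \eqref{loads} and Lemma~\ref{compare}, at time $t$,
\begin{equation*}
\dot V=\sum_{p\in\mathcal{P}}\tau^p\sum_{i\in\mathcal{S}}\big(\pi_i^p(x)-\pi_i^p(y)\big)-V\le-V .
\end{equation*}
This holds for almost every $t$, whence $V(t)\le e^{-t}V(0)$. Exchange $x$ and $y$, and add the two inequalities.

\section*{Appendix C}
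\section*{Existence and uniqueness of solutions}

Extend $F$ to $\mathbb{R}^{\mathcal{B}}$ by replacing each $x_i$ with $x_i^+$. The extension is continuous and bounded, so Peano's theorem gives a solution of $\dot z=F(Mz)-z$ on $[0,+\infty)$ from every initial state. By \eqref{average}, $z(t)$ is a convex combination of $z(0)$ and a point of $\mathcal{Z}$. It therefore stays non-negative, and it stays admissible if $z(0)$ is. Two solutions with the same initial state have the same loads by Proposition~\ref{contract}, and then coincide by \eqref{average}.

\begin{thebibliography}{99}

\bibitem{wardrop}
J.~G. Wardrop, ``Some theoretical aspects of road traffic research,'' \emph{Proceedings of the Institution of Civil Engineers}, vol.~1, no.~3, pp. 325--362, 1952.

\bibitem{beckmann}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten, \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

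\bibitem{sandholm}
W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{cole}
R.~Cole, Y.~Dodis, and T.~Roughgarden, ``Pricing network edges for heterogeneous selfish users,'' in \emph{Proc. 35th ACM Symposium on Theory of Computing}, 2003, pp. 521--530.

\bibitem{acemoglu}
D.~Acemoglu, A.~Makhdoumi, A.~Malekian, and A.~Ozdaglar, ``Informational Braess' paradox: The effect of information on traffic congestion,'' \emph{Operations Research}, vol.~66, no.~4, pp. 893--917, 2018.

\bibitem{schmeidler}
D.~Schmeidler, ``Equilibrium points of nonatomic games,'' \emph{Journal of Statistical Physics}, vol.~7, no.~4, pp. 295--300, 1973.

\bibitem{konishi}
H.~Konishi, ``Uniqueness of user equilibrium in transportation networks with heterogeneous commuters,'' \emph{Transportation Science}, vol.~38, no.~3, pp. 315--330, 2004.

\bibitem{milchtaich}
I.~Milchtaich, ``Topological conditions for uniqueness of equilibrium in networks,'' \emph{Mathematics of Operations Research}, vol.~30, no.~1, pp. 225--244, 2005.

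\bibitem{cc19}
L.~Cianfanelli and G.~Como, ``On stability of users equilibria in heterogeneous routing games,'' in \emph{Proc. 58th IEEE Conference on Decision and Control}, 2019, pp. 355--360, arXiv:1912.02007.

\bibitem{cc23}
L.~Cianfanelli and G.~Como, ``On the stability of the logit dynamics in population games,'' arXiv:2307.03507, 2023.

\bibitem{como13}
G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical networks, Part I: Locally responsive policies and weak resilience,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, no.~2, pp. 317--332, 2013.

\bibitem{como15}
G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~2, no.~1, pp. 57--67, 2015.

\bibitem{crandall}
M.~G. Crandall and L.~Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proceedings of the American Mathematical Society}, vol.~78, no.~3, pp. 385--390, 1980.

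\bibitem{mckelvey}
R.~D. McKelvey and T.~R. Palfrey, ``Quantal response equilibria for normal form games,'' \emph{Games and Economic Behavior}, vol.~10, no.~1, pp. 6--38, 1995.

\bibitem{cct22}
L.~Cianfanelli, G.~Como, and T.~Toso, ``Stability and bifurcations in transportation networks with heterogeneous users,'' arXiv:2209.06539, 2022.

\end{thebibliography}

\end{document}
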